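# The Price of Discretization in Disparity Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data vendors turn predicted race probabilities into one label per person, and auditors use those labels to compare outcomes across groups. Dong, Schein, Wang and Garg showed how to choose labels with the right class counts. We ask how much of an audit's precision any choice of labels can retain. We assume that the $K$ class probabilities are known and Bayes optimal, and that mean outcomes depend on a person's features only through their true class.

Let $\rho>0$ be the fraction of variance that the model explains in its weakest class contrast, and let $p_{\min}$ be the smallest class share. We construct one randomized $K$-valued labeling that works for all disparities at once. After correction for misclassification, it multiplies the worst-case asymptotic variance of each by at most
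$$\min\Big\{1/\rho,\ O\big(K\log^3\tfrac1{\rho p_{\min}}\big)\Big\}.$$
For equally frequent classes this is minimax optimal up to logarithmic factors, even against joint rules. The proof gives a reverse data-processing inequality for the whole Fisher information matrix, using the smallest possible alphabet. If the class shares must be correct, the minimax factor is exactly $1/\rho$ and sampling attains it, whereas argmax and optimal matching can make a disparity unidentifiable. Finally, we characterize the labelings under which uncorrected comparisons always have the right sign. With correct shares, equally frequent classes and $\rho\le1/4$, the fraction of each disparity that they can be guaranteed to preserve is $\Theta(\rho/K)$.

## 1 Introduction

Audits of lending, policing and voting often lack self-reported race. In its place, a model supplies class probabilities from name and location, and a vendor reduces these to a single label. The auditor then estimates disparities from that label.

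Dong et al. (2024) showed that the reduction deserves study in its own right. Taking the most likely class undercounts minorities even when the model is calibrated, and assigning labels jointly can repair the counts at little cost in accuracy. They advise using the continuous scores where possible, and otherwise fitting the discretization to the downstream task. This leaves open which discretization fits an audit, and how much the best one loses.

The difficulty is that a vendor publishes one column for all future users. The same labels must support a comparison of any two groups, on outcomes that the vendor never sees. Moreover, $K$ labels are the fewest that can identify $K$ group means, so none can be wasted.

We determine the worst-case loss up to logarithmic factors, under the assumptions of Section 1.1. For equally frequent classes, discretization multiplies the required sample size by about $\min\{K,1/\rho\}$, where $\rho$ measures the quality of the model (Theorem 1). In particular, for fixed $K$ the loss grows only like $\log(1/\rho)$ as the model weakens. The upper bound follows from a general theorem on quantizing random vectors (Theorem 2). We then show that distributional fidelity raises the minimax loss to exactly $1/\rho$ (Theorem 3). Last, we treat auditors who compare raw group means with no correction (Theorem 4).

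These results suggest the following practice.

1. Keep the continuous scores when possible. With many classes and a weak model, there may be no labeling that comes close to them.
2. Before publishing labels, compute their price, defined below. It is an eigenvalue that requires only the scores, and it can be infinite for the most accurate labels.
3. If the class shares must be correct, sampling has the best worst-case guarantee. If the model is very weak, giving up correct shares can improve that guarantee exponentially.
4. If users will compare uncorrected means, only labels with a common contamination structure guarantee the right sign.

### 1.1 Methods summary

Each person has features $X$, an unobserved class $Y\in\{1,\dots,K\}$ with $K\ge2$, and an outcome $Z$. The scores $q_k(X)=\Pr(Y=k\mid X)$ and their distribution are known. The aggregate posterior $p=\mathbb E q(X)$ has smallest entry $p_{\min}>0$.

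We assume the exclusion restriction
$$\mathbb E[Z\mid X,Y]=\theta_Y ,$$
where $\theta\in\mathbb R^K$ is unknown. This is the identifying assumption of McCartan et al. (2023), applied within one geographic stratum. It gives $\mathbb E[Z\mid X]=f_\theta$, where $f_\theta=\langle\theta,q(X)\rangle$. The **quality** of the model is
$$\rho=\min_{\theta\text{ nonconstant}}\frac{\operatorname{Var}f_\theta}{\operatorname{Var}\theta_Y}.$$
We assume $\rho>0$, since otherwise even the scores fail to identify $\theta$.

A **rule** $\pi$ draws the label $\hat Y=k$ with probability $\pi_k(X)$, using fresh randomness. It has $K$ outputs unless we explicitly allow an additional output, *Uncoded*.

#### 1.1.1 Decision desiderata

**(1) Precision.** The **price** of a rule is
$$\Lambda(\pi)=\sup_{\theta\text{ nonconstant}}\frac{\operatorname{Var}f_\theta}{\operatorname{Var}\mathbb E[f_\theta\mid\hat Y]}\in[1,\infty].$$
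It is the largest factor by which using labels instead of scores increases the sample size needed to estimate a disparity (Section 3.1).

**(2a) Fidelity.** A rule is **faithful** if $\Pr(\hat Y=k)=p_k$ for every $k$.

**(2b) Correct signs.** A rule is **sign-preserving** if every label has positive probability and, for all $\theta,k,l$,
$$\theta_k>\theta_l\quad\Longrightarrow\quad\mathbb E[Z\mid\hat Y=k]>\mathbb E[Z\mid\hat Y=l].$$

#### 1.1.2 Overview of decision rules

We consider three rules from Dong et al. at the population level. **Argmax** selects the most likely class. **Thompson sampling** takes $\pi=q$. **Aggregate posterior matching** is the most accurate faithful rule.

We add two rules. The **maximum-volume rule** sorts people by how unusual their scores are, and divides the labels among the resulting strata by maximizing a determinant. The **randomized-response rule** is a linear function of $q$ that treats all classification errors alike.

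## 2 An Illustrative Example

Consider three classes and five score vectors.

| Scores $q$ | Probability | Argmax |
|---|---|---|
| $(1,0,0)$ | $1/30$ | 1 |
| $(.55,.45,0)$ | $8/30$ | 1 |
| $(.3,.4,.3)$ | $12/30$ | 2 |
| $(0,.45,.55)$ | $8/30$ | 3 |
| $(0,0,1)$ | $1/30$ | 3 |

**Accurate and faithful labels can hide a disparity.** The argmax shares equal $p=(.3,.4,.3)$, so argmax and matching coincide. The three imputed groups have true compositions $(.6,.4,0)$, $(.3,.4,.3)$ and $(0,.4,.6)$. Each contains the same share of class 2.

The labels therefore cannot distinguish $\theta=(0,1,0)$ from the constant vector $(.4,.4,.4)$, and their price is infinite. If $\theta=(0,1,.1)$, the imputed means are $.40$, $.43$ and $.46$. A true gap of $.9$ between classes 2 and 3 appears with the wrong sign.

**Other labels reveal it.** By symmetry it suffices to examine $\theta=(0,1,0)$ and $\theta=(1,0,-1)$. The scores explain fractions $.012/.24$ and $.228/.6$ of their variances, so $\rho=1/20$. Thompson sampling has price $20$ by Theorem 3. The unfaithful rule that uses labels 1 and 3 only for the two certain score vectors has price $.228/(1/15)=3.42$.

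## 3 Theoretical Characterization of Discretization for Audits

We first bound the price of the best rule, and then ask what fidelity and correct signs cost. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants. Proofs are in Appendix B.

### 3.1 Formal definitions

Let $P_k=\Pr(\hat Y=k)$, and let $m_k=\mathbb E[q(X)\mid\hat Y=k]$ be the true composition of imputed group $k$. Then $\mathbb E[Z\mid\hat Y=k]=\langle\theta,m_k\rangle$. Define
$$J=\mathbb E[q(X)q(X)^\top],\qquad J_\pi=\sum_kP_k\,m_km_k^\top .$$

For a binary outcome, the Fisher information about $\theta$ in $(X,Z)$ is $\mathbb E[qq^\top/(f_\theta(1-f_\theta))]\succeq4J$. Equality holds when every entry of $\theta$ is $1/2$. With $N$ independent records, the efficient asymptotic variance for $\langle a,\theta\rangle$ at the least favorable $\theta$ is therefore $a^\top J^{-1}a/(4N)$. Least squares on $q(X)$ does at least this well for every outcome in $[0,1]$. The same statements hold for labels, with $J_\pi$ in place of $J$ and $m_{\hat Y}$ as the regressor.

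The forms $\theta^\top J\theta$ and $\theta^\top J_\pi\theta$ equal $\langle\theta,p\rangle^2$ plus, respectively, the numerator and denominator in the definition of $\Lambda$. Thus $\Lambda(\pi)$ is the smallest number such that $J_\pi\succeq J/\Lambda(\pi)$. Equivalently,
$$a^\top J_\pi^{-1}a\le\Lambda(\pi)\,a^\top J^{-1}a\qquad\text{for every }a.$$

A **joint rule** labels $N$ independent records together. We define its price using the denominator $N^{-1}\sum_i\operatorname{Var}\mathbb E[f_\theta(X_i)\mid\hat Y_{1:N}]$. This corresponds to the Fisher information, at the same $\theta$, of an auditor who may decode the entire label column.

### 3.2 Theoretical results: The price of the best labels

**Theorem 1.** *Let $K\ge2$.*

*(i) For every model with $\rho>0$, put $\ell=\log(1/(\rho p_{\min}))$. There is a rule with $K$ outputs such that*
$$\Lambda(\pi)\le\min\{1/\rho,\ CK\ell^3,\ CK^3\ell\}.$$

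*(ii) For every $\rho_0\in(0,1]$, there is a model with uniform $p$ and $\rho\ge\rho_0$ in which every rule satisfies*
$$\Lambda(\pi)\ge c\,\min\{K,1/\rho_0\}\,\frac{\log(2+K\rho_0)}{\log K}.$$
*This includes joint rules and rules that use Uncoded.*

*(iii) For every $\rho_0\in(0,1]$, there is a model with uniform $p$ and $\rho\ge\rho_0$ in which every non-joint rule, with or without Uncoded, satisfies $\Lambda(\pi)\ge(1+\log(1/\rho_0))/16$.*

Over models with uniform $p$ and $\rho\ge\rho_0$, the minimax price is thus $\min\{K,1/\rho_0\}$ up to factors polylogarithmic in $K/\rho_0$. The bounds match up to constants in two regimes. The price is $\Theta(1/\rho_0)$ when $\rho_0\ge K^{-1/2}$. For non-joint rules and fixed $K$, it is $\Theta_K(1+\log(1/\rho_0))$.

The lower bounds use two different obstacles. In Part (ii), the scores contain many independent pieces of evidence, more than one label can hold. In Part (iii), the evidence is spread over many magnitudes, and each label captures only a few of them.

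Part (i) rests on the following result, which makes no reference to classes or outcomes.

**Theorem 2.** *Let $u\in\mathbb R^d$ have mean zero and identity covariance. Choose any $B\ge\sqrt d$ with $\mathbb E[uu^\top\mathbf 1\{|u|\le B\}]\succeq I/2$, and set $R=1+\lceil\log_2(B/\sqrt d)\rceil$. There is a randomized function $\hat Y$ of $u$, taking at most $d+1$ values, such that*
$$\operatorname{Cov}\big(\mathbb E[u\mid\hat Y]\big)\succeq\frac{c}{d\,R\,\min\{d,R\}\,\min\{d,\log(2dR)\}}\;I .$$

With fewer than $d+1$ values the left side is singular. If $u$ is the whitened score of a regular statistical model at a given parameter, the left side is the whitened Fisher information of $\hat Y$ there. So the smallest usable alphabet retains a fraction $1/d$ of the information in every direction, up to logarithmic factors in $d$ and $B$.

Maximizing a determinant one label at a time would lose a factor $d^2$. We instead split the population into $R$ strata according to $|u|$, and choose a subspace of test functions on each. Because a subspace can be rotated freely, maximality bounds entire blocks of coefficients, and the additional loss depends only on the number of strata. A randomly rotated simplex then turns each subspace into nonnegative label probabilities.

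### 3.3 Results: Precision versus distributional fidelity

**Theorem 3.**

*(i) Thompson sampling is faithful and has price exactly $1/\rho$ in every model with $\rho>0$.*

*(ii) For every $p$ with positive entries and every $\rho_0\in(0,1]$, there is a model with aggregate posterior $p$ and quality $\rho_0$ in which every faithful rule has price at least $1/\rho_0$.*

Thompson sampling is therefore exactly minimax among faithful rules, although it is usually less accurate than matching. For fixed $K$ and $p$, Theorems 1 and 3 show an exponential separation between the minimax prices with and without fidelity. Informative records can be rare, and fidelity forces the vendor to pad their labels with uninformative ones.

### 3.4 Results: Audits without correction

The preceding results allow the auditor to correct for misclassification. We now consider an auditor who simply compares the means of the imputed groups.

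**Theorem 4.**

*(i) A rule, possibly using Uncoded, is sign-preserving if and only if all $K$ labels have positive probability and*
$$m_k=\kappa e_k+(1-\kappa)r\qquad(k=1,\dots,K)$$
*for some $\kappa\in(0,1]$ and one probability vector $r$. It then multiplies every disparity by $\kappa$.*

*(ii) Every model with $\rho>0$ has a faithful sign-preserving rule with $\kappa=2\rho p_{\min}$, namely*
$$\pi(X)=(1-\kappa)p+\kappa\operatorname{diag}(p)J^{-1}q(X).$$

*(iii) For every $K$ and $\rho_0\in(0,1/4]$, there is a model with uniform $p$ and quality $\rho_0$ in which every faithful sign-preserving rule has $\kappa\le8\rho_0/K$.*

*(iv) Suppose instead that mean outcomes may depend on both $Y$ and a county $G=G(X)$. Let a rule be faithful within every county and preserve the signs of statewide disparities for all such outcomes. If classes $k$ and $l$ have different distributions over counties, then $\Pr(Y=k\mid\hat Y=k)=1$.*

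Parts (ii) and (iii) agree within a factor of four for equally frequent classes. The reason for Part (iv) is that county-level fidelity passes between-county differences through at full strength while shrinking within-county differences. When the two have opposite signs, their sum can change sign.

## 4 Discussion

Individual accuracy, correct counts and precision for audits are distinct goals. Section 2 shows that labels can be optimal for the first two and useless for the third. Our results quantify the advice of Dong et al. to prefer continuous scores. They also show that the worst-case cost of discarding the scores grows almost linearly in the number of categories, until it reaches $1/\rho$.

**Limitations and extensions.** All results assume correct scores and an exclusion restriction. If outcomes also depend on geography, Theorem 1(i) can be applied within each stratum of positive quality. The information matrices are then block diagonal, so the overall price is the largest stratum price.

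The guarantees are worst-case, and we have not evaluated them on voter files. We have not closed the polylogarithmic gap in Theorem 1. Its constants are large, and we make no claim about the running time of the volume maximization.

The maximum-volume rule has no guarantee of individual accuracy and should not be used for outreach. A vendor can instead apply it to a flagged random fraction $\delta$ of records and keep its usual labels elsewhere. The two sources of information add, so the resulting price is at most $1/\delta$ times that of the maximum-volume rule.

## References

- Acharya, J., Canonne, C., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory* 66.
- Awasthi, P., Beutel, A., Kleindessner, M., Morgenstern, J., and Wang, X. (2021). Evaluating fairness of machine learning models under uncertain and incomplete information. *FAccT*.
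- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Barnes, L., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
- Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Trans. Inf. Theory* 67.
- Chen, J., Kallus, N., Mao, X., Svacha, G., and Udell, M. (2019). Fairness under unawareness: Assessing disparity when protected class is unobserved. *FAT\**.
- Dong, E., Schein, A., Wang, Y., and Garg, N. (2024). Addressing discretization-induced bias in demographic prediction. arXiv:2405.16762.
- Dosemeci, M., Wacholder, S., and Lubin, J. (1990). Does nondifferential misclassification of exposure always bias a true effect toward the null value? *Am. J. Epidemiol.* 132.
- Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261.
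- Kallus, N., Mao, X., and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science* 68.
- Kurbucz, M. T. (2026). Coarsening latent-class probabilities: Directional distortion and coverage loss. arXiv:2608.11784.
- McCartan, C., Fisher, R., Goldin, J., Ho, D., and Imai, K. (2023). Estimating racial disparities when race is not observed. arXiv:2303.02580.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Pensia, A., Jog, V., and Loh, P.-L. (2024). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory* 70.
- Warner, S. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *JASA* 60.
- Weinberg, C., Umbach, D., and Greenland, S. (1994). When will nondifferential misclassification of an exposure preserve the direction of a trend? *Am. J. Epidemiol.* 140.
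- Xin, X., Hooker, G., and Huang, F. (2026). How proxy race distorts regression-based fairness audits. arXiv:2603.17106.

## Appendix A: Extended Related Work

### A.1 Disparity estimation with imputed classes

Chen et al. (2019) analyze the bias of thresholded and weighted estimators. Kallus et al. (2022) study what can be identified without an exclusion restriction, and McCartan et al. (2023) give estimators under one. Awasthi et al. (2021) show that the most accurate attribute classifier need not be the best for measuring disparities.

Closest to our setting, Kurbucz (2026) describes the direction-dependent distortion caused by a given coarsening of the scores. Xin et al. (2026) show that count-preserving, reversible misclassification reduces the variability of predicted values. In epidemiology, it is well known that misclassification among several categories can reverse a comparison (Dosemeci et al., 1990; Weinberg et al., 1994).

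*Our contribution to this literature.* We optimize over the discretization and prove upper and lower bounds on what any labels can retain. Theorem 4(i) is elementary, and its faithful case is the randomized response of Warner (1965). Theorem 4(ii) uses the matrix inversion familiar from learning with noisy labels (Natarajan et al., 2013).

### A.2 Quantization and reverse data processing

Bhatt et al. (2021) and Pensia et al. (2024) construct quantizers that preserve a scalar quantity, respectively mutual information and a divergence between two hypotheses. Their binary results have a necessary logarithmic loss. Our decomposition into scales follows that work, and Theorem 1(iii) adapts the same obstruction. Barnes et al. (2020) and Acharya et al. (2020) bound the total information in a quantized observation, and Theorem 1(ii) is an argument of that type. The maximum-volume principle goes back to Auerbach's lemma; see Goreinov et al. (1997) for its use in selecting submatrices.

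*Our contribution to this literature.* A scalar guarantee can hold while an entire direction is lost. Theorem 2 controls every direction with the minimum number of outputs, and has nearly optimal dependence on dimension. We know of no earlier bound with these properties.

## Appendix B: Theoretical Analysis

Write $D=\operatorname{diag}(p)$ and $A=D^{-1/2}JD^{-1/2}$. Since $J\mathbf 1=p$, we have $A\sqrt p=\sqrt p$. For $\langle\theta,p\rangle=0$, the Rayleigh quotient of $A$ at $D^{1/2}\theta$ is $\operatorname{Var}f_\theta/\operatorname{Var}\theta_Y$. Hence $\rho I\preceq A\preceq I$, and $\rho$ is the least eigenvalue of $A$ on $\sqrt p^{\,\perp}$.

We also use the fact that, for centered $f$,
$$\operatorname{Var}\mathbb E[f\mid\hat Y]=\sum_k\frac{(\mathbb Ef\pi_k)^2}{\mathbb E\pi_k},\tag{1}$$
with the convention $0/0=0$.

### B.1 Proof of Theorem 1

**Proof for Part (i).** The bound $1/\rho$ is Theorem 3(i). For the other two, note that the functions $f_\theta$ with $\langle\theta,p\rangle=0$ form a space of dimension $d=K-1$. Let $u$ list an orthonormal basis of this space.

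For a unit vector $x$, we have $\langle u,x\rangle=f_\theta$ with $\operatorname{Var}f_\theta=1$. Thus $\sum_kp_k\theta_k^2\le1/\rho$, and
$$|\langle u,x\rangle|\le\max_k|\theta_k|\le(\rho p_{\min})^{-1/2}.$$
Apply Theorem 2 with $B=(\rho p_{\min})^{-1/2}$. Since $\ell\ge\log K$, both $R$ and $\log(2dR)$ are at most $C\ell$. Using the second entry of both minima in Theorem 2 gives $CK\ell^3$. Using the first gives $CK^3\ell$.

**Proof for Part (ii).** For $\rho_0>1/2$, the claim follows from $\Lambda\ge1$. Otherwise put
$$s=\lfloor\min\{K,1/\rho_0\}/2\rfloor,\qquad b=\lfloor K/s\rfloor .$$
Then $s\ge\min\{K,1/\rho_0\}/4$, $b\ge\max\{2,K\rho_0\}$ and $sb\ge K/2$.

*The model.* Let $Y$ be uniform, and form $s$ disjoint blocks of $b$ classes. If $Y$ lies outside the blocks, $X$ reveals it. Otherwise $X$ is one of the following, each with probability $1/2$:

- the identity of the block containing $Y$;
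- a list $(W_1,\dots,W_s)$ with one class from each block, containing $Y$ and with its other entries independent and uniform.

The event $E$ that $X$ is a list has probability $\tau=sb/(2K)\ge1/4$. Given $E$, the $W_i$ are independent and uniform, and $q(X)=s^{-1}\sum_ie_{W_i}$.

*Its quality.* Let $\Theta$ be the space of vectors that vanish outside the blocks and sum to zero on each block. For $\theta\in\Theta$, the function $f_\theta$ vanishes off $E$, has mean zero, and satisfies
$$\operatorname{Var}f_\theta=\frac{\tau|\theta|^2}{s^2b}=\frac{\operatorname{Var}\theta_Y}{2s}.$$
Now let $\theta'$ be centered and constant on each block. Then $f_{\theta'}=\theta'_Y$ off $E$, and $\Pr(E\mid Y)\le1/2$. So $\operatorname{Var}f_{\theta'}\ge\operatorname{Var}\theta'_Y/2$. Also $f_{\theta'}$ is constant on $E$, and therefore uncorrelated with $f_\theta$. Every centered vector is an orthogonal sum of these two kinds, so $\rho\ge1/(2s)\ge\rho_0$.

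*An entropy inequality.* For a distribution $\mu$ on $b$ points,
$$\mathrm{KL}(\mu\,\|\,\mathrm{unif})\ge\tfrac12(\log b)\,|\mu-\mathrm{unif}|^2.\tag{2}$$
To see this, write the left side as $b^{-1}\sum_j\varphi(b\mu_j)$, where $\varphi(x)=x\log x-x+1$. The ratio
$$\frac{\varphi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$
decreases in $x$. On $[0,b]$ it is thus at least $\varphi(b)/(b-1)^2$. This is at least $\log b/(2(b-1))$, because $\log b\ge2(b-1)/(b+1)$. Substitution gives (2).

*The bound.* Sum over an orthonormal basis of $\Theta$, which has dimension $s(b-1)$. For the scores,
$$\sum_\theta\operatorname{Var}f_\theta=\frac{\tau(b-1)}{sb}\ge\frac1{8s}.$$
Let $\mu_i$ be the law of $W_i$ given $\hat Y$ and $E$. By Jensen's inequality and (2),
$$\sum_\theta\operatorname{Var}\mathbb E[f_\theta\mid\hat Y]\le\frac\tau{s^2}\sum_i\mathbb E\big[|\mu_i-\mathrm{unif}|^2\mid E\big]\le\frac{2\tau}{s^2\log b}\sum_iI(W_i;\hat Y\mid E).$$
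Independence gives $\sum_iI(W_i;\hat Y\mid E)\le I(X;\hat Y\mid E)$. Since $X$ determines $E$, the chain rule gives $\tau I(X;\hat Y\mid E)\le I(X;\hat Y)$. Finally, $I(X;\hat Y)\le\log(K+1)$. The price is at least the ratio of the two sums, so
$$\Lambda(\pi)\ge\frac{s\log b}{16\log(K+1)}.$$
This implies the stated bound.

For a joint rule, apply the same argument to each record with $\hat Y_{1:N}$ in place of $\hat Y$, and average. Independence of the records gives
$$\frac1N\sum_iI(X_i;\hat Y_{1:N})\le\frac1NI(X_{1:N};\hat Y_{1:N})\le\log(K+1),$$
so the conclusion is unchanged.

**Proof for Part (iii).** Let $Y$ be uniform, and form $n=\lfloor K/2\rfloor$ pairs of classes. An unpaired class is always revealed. Otherwise, $X$ reveals the pair and a number $\xi$, and the posterior on that pair is $((1+\xi)/2,(1-\xi)/2)$. Take $\xi$ symmetric and independent of the pair, with
$$|\xi|=\min\{1,\sqrt{\rho_0/U}\},\qquad U\text{ uniform on }(0,1).$$
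Vectors $\theta$ that are constant on pairs are observed perfectly. The orthogonal within-pair contrasts have explained fraction $\mathbb E\xi^2$. Hence $\rho=\mathbb E\xi^2=\rho_0(1+\log(1/\rho_0))\ge\rho_0$.

Let $g_j=\xi\,\mathbf 1\{\text{pair }j\}$. This is a centered function of the form $f_\theta$, and $\sum_j\operatorname{Var}g_j=2n\rho/K$. Put $P_{kj}=\Pr(\hat Y=k,\text{ pair }j)$. Concentrating this mass on the largest values of $|\xi|$ gives
$$|\mathbb Eg_j\pi_k|\le\frac2K\int_0^{KP_{kj}/2}\sqrt{\rho_0/t}\,dt=\sqrt{8\rho_0P_{kj}/K}.$$
By (1), each output contributes at most $8\rho_0/K$ to $\sum_j\operatorname{Var}\mathbb E[g_j\mid\hat Y]$. There are at most $K+1\le4n$ outputs. Therefore $\Lambda(\pi)\ge\rho/(16\rho_0)$. ∎

### B.2 Proof of Theorem 2

We construct $d$ nonnegative functions of $u$ whose sum is at most one. The remaining probability goes to output $d+1$, whose contribution to (1) is nonnegative.

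**Step 1: Divide the population into scales.** For $0\le j<R$, put $r_j=2^j\sqrt d$. Define
$$E_0=\{|u|\le r_0\},\qquad E_j=\{r_{j-1}<|u|\le r_j\}\quad(j\ge1).$$
Let $\alpha_j=\Pr(E_j)$, and discard scales with $\alpha_j=0$. Then
$$\sum_j\alpha_jr_j^2\le d+4\,\mathbb E|u|^2=5d.\tag{3}$$
For $(s,x)\in\mathbb R\times\mathbb R^d$, define the linear map
$$U_j(s,x)=\frac1{\sqrt{\alpha_j}}\,\mathbb E\Big[u\,\mathbf 1_{E_j}\Big(s+\frac{\langle u,x\rangle}{2r_j}\Big)\Big]\in\mathbb R^d .$$
The matrix $M=\sum_j\mathbb E[uu^\top\mathbf 1_{E_j}]$ satisfies $M\succeq I/2$. For any unit vector $v$, the vector $x=M^{-1}v/2$ therefore has $|x|\le1$, and
$$v=\sum_j4r_j\sqrt{\alpha_j}\;U_j(0,x).\tag{4}$$

**Step 2: Maximize a volume.** A *configuration* is a list of $d$ triples $(j,s,x)$ with $|s|\le1$ and $|x|\le1$, such that each scale $j$ has at most one triple with $s\ne0$. Its *volume* is the absolute determinant of the $d$ vectors $U_j(s,x)$. The configurations form a compact set. By (4), the maximum volume is positive.

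Take a maximizer, and let $n_j$ be its number of triples on scale $j$. On each scale in use, designate as the *anchor* the triple with $s\ne0$, or any triple if there is none. We make two adjustments that do not decrease the volume.

First, the absolute determinant is convex in an anchor's coordinate $s$. We may therefore take $s=\pm1$. Negating $(s,x)$ if necessary, we may assume that each anchor is $(j,1,x_j)$.

Second, the other $n_j-1$ triples on scale $j$ have $s=0$. Their vectors $x$ are linearly independent, because the volume is positive. They have norm at most one, so Gram–Schmidt orthonormalization cannot decrease the volume. We may thus assume that they are the orthonormal columns of a matrix $Q_j$.

The configuration now defines an invertible map
$$T:\bigoplus_{j:\,n_j\ge1}(\mathbb R\times\mathbb R^{n_j-1})\to\mathbb R^d,\qquad T\big((t_j,z_j)_j\big)=\sum_j\big[t_jU_j(1,x_j)+U_j(0,Q_jz_j)\big].$$

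Fix any scale $i$, in use or not, and any $|x|\le1$. Write $T^{-1}U_i(0,x)=(t_j,z_j)_j$. We claim that
$$|t_j|\le1\quad\text{and}\quad|z_j|\le1\qquad\text{for every }j.\tag{5}$$
Replacing the anchor of scale $j$ by $(i,0,x)$ gives another configuration. By Cramer's rule, this multiplies the volume by $|t_j|$, so $|t_j|\le1$. If $z_j\ne0$, change the orthonormal basis $Q_j$ of its column space so that the first column is $Q_jz_j/|z_j|$. This preserves the volume. Replacing that triple by $(i,0,x)$ multiplies the volume by $|z_j|$, which proves (5).

At most $\min\{d,R\}$ scales are in use, so (5) gives $|T^{-1}U_i(0,x)|^2\le2\min\{d,R\}$. By (3), (4) and Cauchy–Schwarz, every unit vector $v$ satisfies
$$|T^{-1}v|^2\le32\min\{d,R\}\Big(\sum_ir_i\sqrt{\alpha_i}\Big)^2\le160\,dR\min\{d,R\}=:\gamma^{-2}.$$
Since $T$ is square, it follows that $|T^\top v|\ge\gamma$ for every unit $v$.

To spell this out, define
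$$a_j=\mathbf 1_{E_j}\Big(1+\frac{\langle u,x_j\rangle}{2r_j}\Big),\qquad h_j=\mathbf 1_{E_j}\frac{Q_j^\top u}{2r_j}.$$
On $E_j$ we have $1/2\le a_j\le3/2$ and $|h_j|\le1/2$. For every $f=\langle u,v\rangle$ with $|v|=1$,
$$\sum_{j:\,n_j\ge1}\frac{(\mathbb Efa_j)^2+|\mathbb Efh_j|^2}{\alpha_j}\ge\gamma^2.\tag{6}$$

**Step 3: Turn the test functions into labels.** Set
$$L^2=\min\{d,\ 2\log(20d/\gamma^2)\}\ge1 .$$
Fix a scale in use, and write $n=n_j$. Let $w_1,\dots,w_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex, normalized so that
$$\sum_kw_k=0,\qquad\sum_kw_kw_k^\top=nI,\qquad|w_k|^2=n-1.\tag{7}$$
For $n=1$ this means $w_1=0$. Let $F_j\subseteq E_j$ be the event that $\max_k|\langle h_j,w_k\rangle|>L/2$. We can rotate the simplex so that
$$\Pr(F_j)\le\gamma^2\alpha_j/10.\tag{8}$$

Indeed, $F_j$ is empty if $n=1$ or $L^2=d$. Otherwise, apply a uniformly random orthogonal map to the simplex. A uniform unit vector $\omega\in\mathbb R^m$ satisfies $\Pr(|\omega_1|>t)\le2e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). Taking $m=n-1$ and $t=L/\sqrt{n-1}$, a union bound shows that the average of $\Pr(F_j)$ over rotations is at most $2de^{-L^2/2}\alpha_j=\gamma^2\alpha_j/10$.

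Fix a rotation satisfying (8), and define
$$\pi_{jk}=\frac2{3n}\Big(a_j+\frac{\langle h_j,w_k\rangle}L\Big)\mathbf 1_{E_j\setminus F_j},\qquad k=1,\dots,n.$$
Each function lies between $0$ and $4/(3n)$, so $\mathbb E\pi_{jk}\le4\alpha_j/(3n)$. Their sum over $k$ is at most $2a_j/3\le1$. The scales are disjoint and $\sum_jn_j=d$, so these are $d$ valid label probabilities.

**Step 4: Bound their information.** Let $f=\langle u,v\rangle$ with $|v|=1$, and put
$$\bar a_j=\mathbb E[fa_j\mathbf 1_{F_j^c}],\qquad\bar h_j=\mathbb E[fh_j\mathbf 1_{F_j^c}].$$
By (7),
$$\sum_k\frac{(\mathbb Ef\pi_{jk})^2}{\mathbb E\pi_{jk}}\ge\frac1{3n_j\alpha_j}\sum_k\Big(\bar a_j+\frac{\langle\bar h_j,w_k\rangle}L\Big)^2=\frac{\bar a_j^2+|\bar h_j|^2/L^2}{3\alpha_j}.\tag{9}$$

It remains to account for removing $F_j$. Since $a_j^2+|h_j|^2\le5/2$, Cauchy–Schwarz and (8) give
$$\sum_j\frac{\big|\mathbb E[f\,(a_j,h_j)\mathbf 1_{F_j}]\big|^2}{\alpha_j}\le\sum_j\frac{5\Pr(F_j)}{2\alpha_j}\,\mathbb E[f^2\mathbf 1_{E_j}]\le\frac{\gamma^2}4 .$$
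Together with (6) and the triangle inequality, this yields
$$\sum_j\frac{\bar a_j^2+|\bar h_j|^2}{\alpha_j}\ge\frac{\gamma^2}4.$$
Summing (9) and using (1), we conclude that
$$\operatorname{Var}\mathbb E[f\mid\hat Y]\ge\frac{\gamma^2}{12L^2}=\frac1{1920\,dR\min\{d,R\}\,L^2}.$$
The rule does not depend on $v$, and $L^2\le C\min\{d,\log(2dR)\}$. ∎

### B.3 Proof of Theorem 3

**Proof for Part (i).** For $\pi=q$ we have $P_k=p_k$ and $P_km_k=Je_k$. Hence
$$J_\pi=JD^{-1}J=D^{1/2}A^2D^{1/2}.$$
The price is the maximum of $v^\top Av/v^\top A^2v$ over nonzero $v\perp\sqrt p$, which equals $1/\rho$.

**Proof for Part (ii).** Let $X$ reveal $Y$ with probability $\rho_0$ and be blank otherwise, independently of $Y$. Then $A=\rho_0I$ on $\sqrt p^{\,\perp}$.

For any rule, the matrix $H_{jk}=\Pr(\hat Y=k\mid Y=j)$ has the form
$$H=\rho_0S+(1-\rho_0)\mathbf 1\nu^\top,$$
where $S$ is stochastic and $\nu$ is the label distribution of a blank record. Both $H$ and $S$ fix $\mathbf 1$, and $H$ acts as $\rho_0S$ on $\mathbb R^K/\operatorname{span}(\mathbf 1)$. Therefore
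$$|\det H|=\rho_0^{K-1}|\det S|\le\rho_0^{K-1}.$$

If the rule is faithful, then $J_\pi=DHD^{-1}H^\top D$. The positive semidefinite matrix $D^{-1/2}J_\pi D^{-1/2}$ thus has determinant $(\det H)^2$, and it fixes $\sqrt p$. One of its other $K-1$ eigenvalues is at most $\rho_0^2$. In that direction, the ratio defining the price is at least $1/\rho_0$. ∎

### B.4 Proof of Theorem 4

**Proof for Part (i).** A linear functional that is positive on the open halfspace $\{\theta_k>\theta_l\}$ is a positive multiple of $\theta_k-\theta_l$. Sign preservation therefore gives $m_k-m_l=\kappa_{kl}(e_k-e_l)$ with $\kappa_{kl}>0$.

Adding these identities around any triangle of classes shows that the three multipliers are equal. So all of them equal one number $\kappa$. The vector $m_k-\kappa e_k$ then does not depend on $k$. Its $j$th coordinate is nonnegative, as we see by choosing $k\ne j$, and its coordinates sum to $1-\kappa$. This is the stated form. Conversely, that form gives $\langle\theta,m_k-m_l\rangle=\kappa(\theta_k-\theta_l)$.

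**Proof for Part (ii).** The coordinates of $\pi$ sum to one because $J^{-1}p=\mathbf 1$.

For nonnegativity, note that $A^{-1}-\frac12(1+1/\rho)I$ has operator norm at most $(1-\rho)/(2\rho)$. Every entry of $A^{-1}$ is therefore at least $-(1-\rho)/(2\rho)$. Hence
$$(DJ^{-1})_{kj}=\sqrt{p_k/p_j}\,(A^{-1})_{kj}\ge-\frac{p_k(1-\rho)}{2\rho p_{\min}}.$$
With $\kappa=2\rho p_{\min}\le\rho$, this gives $\pi_k\ge(1-\kappa)p_k-(1-\rho)p_k\ge0$.

Finally, $\mathbb E[\pi_kq]=p_k(\kappa e_k+(1-\kappa)p)$. The rule is faithful, and it is sign-preserving by Part (i).

**Proof for Part (iii).** Let $Y$ be uniform, and form $n=\lfloor K/2\rfloor$ pairs. With probability $1-4\rho_0$, independently of $Y$, the record is blank. Otherwise it reveals the pair containing $Y$ and a guess within that pair that is correct with probability $3/4$. On a nonblank record, an unpaired class is revealed exactly. The eigenvalues of $A$ on $\sqrt p^{\,\perp}$ are $\rho_0$ for within-pair contrasts and $4\rho_0$ for the others. So $\rho=\rho_0$.

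For a faithful sign-preserving rule, the identity $\sum_kp_km_k=p$ forces $m_k=\kappa e_k+(1-\kappa)p$. Thus
$$\Pr(\hat Y=k\mid Y=j)=\kappa\mathbf 1\{j=k\}+(1-\kappa)/K.$$
Blank records contribute equally for every $j$. Consequently,
$$\Pr(\hat Y=k,\text{ nonblank}\mid Y=j)=\kappa\mathbf 1\{j=k\}+\beta_k$$
for numbers $\beta_k\ge0$ that do not depend on $j$.

The likelihood ratio between paired classes is at most $3$. For every paired class $k$ this gives $\kappa+\beta_k\le3\beta_k$, so $\beta_k\ge\kappa/2$. Summing over labels,
$$4\rho_0=\kappa+\sum_k\beta_k\ge(n+1)\kappa\ge K\kappa/2 .$$

**Proof for Part (iv).** Let $\mu_k$ and $\hat\mu_k$ be the laws of $(Y,G)$ given $Y=k$ and given $\hat Y=k$, respectively. The halfspace argument of Part (i), applied to functions of $(Y,G)$, gives
$$\hat\mu_k-\hat\mu_l=\kappa(\mu_k-\mu_l)$$
for some $\kappa>0$. County-level fidelity says that $\hat\mu_j$ and $\mu_j$ have the same $G$-marginal for every $j$. The $G$-marginals of $\mu_k$ and $\mu_l$ differ, so $\kappa=1$. Evaluating on $\{Y=k\}$ gives
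$$\Pr(Y=k\mid\hat Y=k)-\Pr(Y=k\mid\hat Y=l)=1,$$
and the first probability must equal one. ∎
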